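\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\title{An Elementary Proof of the Dynamic Regret Bound\\
for Online Learning of Quantum States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum state that drifts over time can be learned online. Chen, Hazan, Li,
Lu, Wang and Yang gave an algorithm whose regret over $T$ measurements, with
$L$-Lipschitz convex losses, is $O(L\sqrt{T(n+\log T)\cP})$ against every
sequence of $n$-qubit states of path length $\cP\ge1$.

We give a short proof of this theorem for the same algorithm. Noncommutativity
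is handled by one scalar inequality, summed over pairs of eigenvectors. We do
not invoke the Golden--Thompson, Fannes--Audenaert or data-processing
inequalities, and we never differentiate a matrix function. The same scalar
inequality gives a still shorter proof of the bound for a learner with no
projection and no meta-algorithm, and for that learner the bound holds on every
time interval.
\end{abstract}

\section{Introduction}

A state $\rho$ of $n$ qubits has exponentially many parameters, but predicting
measurements on it is much easier than reconstructing it. In the online model of
Aaronson et al.~\cite{aaronson}, two-outcome measurements $E_1,\dots,E_T$ arrive
one at a time. The learner predicts their acceptance probabilities from a
hypothesis state, and can achieve regret $O(\sqrt{nT})$ against any fixed state.

The state produced by a real device drifts. Chen et al.~\cite{chen} therefore
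compare the learner with a sequence of states whose total movement in trace norm
is $\cP\ge1$. Their main result \cite[Theorem 1]{chen} is the regret bound
$O(L\sqrt{T(n+\log T)\cP})$, attained without knowledge of $\cP$. Its proof
combines Gateaux derivatives of the von Neumann entropy with the inequalities of
Klein, Golden--Thompson and Fannes--Audenaert. We show that basic linear algebra
is enough.

\paragraph{Adaptive online learning.}
Regret bounds in terms of path length go back to Herbster and
Warmuth~\cite{hw01}, who projected onto a truncated simplex, and to
Zinkevich~\cite{zinkevich}. Cesa-Bianchi et al.~\cite{cgls} treat the simplex by
bounding each round's regret by an increment of the log-weights and then summing
by parts. We follow their scheme. Gy\"orgy and Szepesv\'ari~\cite{gs} give a
general framework that includes matrix prediction. Zhang, Lu and
Zhou~\cite{zhang} handle an unknown path length by running multiplicative
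weights over a grid of step sizes. In Euclidean geometry,
Cutkosky~\cite{cutkosky} obtains path length bounds on all intervals, and Wang
et al.~\cite{wang} reduce dynamic regret to switching regret.

The shortest route we know from existing results to the theorem of \cite{chen}
combines \cite{zhang} with the textbook dynamic regret bound for online mirror
descent (OMD) \cite[Section 14.1.1]{orabona}. This already avoids the
Fannes--Audenaert inequality. It still needs the derivative of the entropy and
its strong convexity in trace norm. The latter is the quantum Pinsker
inequality, which is usually deduced from data processing and the classical
Pinsker inequality.

\paragraph{Contributions.}
Our proofs use no cited result. Table~\ref{tab:main} compares their ingredients
with those of the earlier arguments.
\begin{itemize}
\item \textbf{Dynamic regret:} We prove \cite[Theorem 1]{chen} for the algorithm
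of that paper, with an explicit constant (Theorem~\ref{thm:dynamic}). The
outline is that of the classical OMD argument. The saving is that all of its
matrix-analytic inputs are replaced by Lemma~\ref{lem:key}, whose proof is one
scalar inequality and a sum.
\item \textbf{Adaptive regret:} Lemma~\ref{lem:key} also applies to
unnormalized matrices. This lets us dispense with the projection, the smoothing
of the comparator and the meta-algorithm. The resulting learner satisfies the
same bound on every interval (Theorem~\ref{thm:adaptive}). A single argument
thus gives the dynamic, strongly adaptive and $k$-shift regret rates of
\cite{chen}.
\end{itemize}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lp{4.3cm}p{3.4cm}c}
\toprule
Proof & Matrix analysis & Moving comparator &
\shortstack{Projection and\\ meta-algorithm}\\
\midrule
\cite{chen} & Entropy derivative, Klein, Golden--Thompson &
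Fannes--Audenaert, binary entropy bound & yes\\
\cite{orabona} with \cite{zhang} & Entropy derivative, quantum Pinsker &
Summation by parts & yes\\
\midrule
Theorem~\ref{thm:dynamic} & Lemma~\ref{lem:key} & Summation by parts & yes\\
Theorem~\ref{thm:adaptive} & Lemma~\ref{lem:key} & Summation by parts & no\\
\bottomrule
\end{tabular}
\caption{Ingredients of four proofs of the bound $O(L\sqrt{T(n+\log T)\cP})$.
The first three concern the same algorithm.}
\label{tab:main}
\end{table}

\section{Preliminaries}

Let $d=2^n$ with $n\ge1$, and let $C_n$ be the set of $d\times d$ positive
semidefinite matrices of trace one. In round $t$ the learner chooses
$x_t\in C_n$. It then sees a matrix $0\preceq E_t\preceq I$ and a convex
$L$-Lipschitz function $\ell_t$ on $[0,1]$, and pays $f_t(x_t)$, where
$f_t(x)=\ell_t(\Tr(E_tx))$. The dynamic regret against
$\varphi_1,\dots,\varphi_T\in C_n$ and the path length are
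\[
\sum_{t=1}^T\bigl(f_t(x_t)-f_t(\varphi_t)\bigr)
\qquad\text{and}\qquad
\cP=\sum_{t=1}^{T-1}\|\varphi_{t+1}-\varphi_t\|_1 .
\]
We assume $T\ge4$, since otherwise every learner has regret at most $3L$.

\paragraph{Notations.}
We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the trace norm.
For Hermitian matrices, $A\bullet X=\Tr(AX)$, so that
$|A\bullet X|\le\|A\|\,\|X\|_1$. Logarithms are natural unless a base is shown.
The relative entropy of positive definite matrices is
\[
B(z\|x)=\Tr(z\log z-z\log x-z+x).
\]
For an algorithm that plays $x_t$, put $\nabla_t=\ell_t'(\Tr(E_tx_t))E_t$, where
$\ell_t'$ is a subderivative in $[-L,L]$. Then
\begin{equation}\label{eq:convex}
\|\nabla_t\|\le L,\qquad
f_t(x_t)-f_t(u)\le\nabla_t\bullet(x_t-u)\quad\text{for all }u\in C_n.
\end{equation}
The grid of step sizes is $S=\{2^{-k-1}:1\le k\le m\}$ with
$m=\lfloor\log_2T\rfloor$. Since $2^{m+1}>T$,
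\begin{equation}\label{eq:grid}
\text{every }\eta^*\in[1/T,\,1/2]\text{ satisfies }
\eta\le\eta^*\le2\eta\text{ for some }\eta\in S.
\end{equation}

\section{Minimizing Dynamic Regret}

Algorithms~\ref{alg:meta} and~\ref{alg:omd} are Algorithms 1 and 2 of
\cite{chen}. The rate $\alpha$ is an input there, and we give it its usual
value. The restriction $\eta<1/(2L)$ made there is not needed.

\begin{theorem}\label{thm:dynamic}
Let each $\ell_t:[0,1]\to[0,1]$ be convex and $L$-Lipschitz. If $L\ge1$, then for
all $\varphi_1,\dots,\varphi_T\in C_n$, Algorithm~\ref{alg:meta} satisfies
\[
\sum_{t=1}^T\bigl(f_t(x_t)-f_t(\varphi_t)\bigr)
\le5L\sqrt{T\,(1+\cP/2)\log(2^nT)} .
\]
If $0<L<1$, the same bound holds when the algorithm is given the normalized
losses $(\ell_t-\min\ell_t)/L$. For $\cP\ge1$ the bound is
$O(L\sqrt{T(n+\log T)\cP})$.
\end{theorem}

\begin{algorithm}[htbp]
\caption{Multiplicative weights over step sizes \cite{chen}}\label{alg:meta}
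\begin{algorithmic}[1]
\STATE Set $\alpha=\sqrt{2(\log m)/T}$. For each $\eta\in S$, start a copy of
Algorithm~\ref{alg:omd} (an \emph{expert}) with weight $w_1(\eta)=1/m$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=\sum_\eta w_t(\eta)x_t(\eta)\big/\sum_\eta w_t(\eta)$, where
$x_t(\eta)$ is the state of expert $\eta$.
\STATE Set $w_{t+1}(\eta)=w_t(\eta)e^{-\alpha f_t(x_t(\eta))}$ and advance every
expert by one round.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{Entropic OMD with step size $\eta$ \cite{chen}}\label{alg:omd}
\begin{algorithmic}[1]
\STATE Set $\cK=(1-\frac1T)C_n+\frac1{dT}I$ and $x_1=I/d$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t$ and set $y_{t+1}=\exp(\log x_t-\eta\nabla_t)$.
\STATE Let $x_{t+1}$ minimize $B(\,\cdot\,\|y_{t+1})$ over $\cK$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:dynamic} contains the whole proof. It differs from the proof in
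\cite{chen} in three ways.
\begin{itemize}
\item We compare consecutive iterates by expanding in both of their eigenbases.
This reduces the stability of the update to a scalar inequality, and replaces
the Golden--Thompson inequality and the power series estimate that follows it.
\item We keep the one-round bound linear in the comparator. The comparator's
entropy never enters the bound, so we need neither its range nor its continuity.
\item We obtain the optimality condition for the projection from $B\ge0$ and the
continuity of the logarithm. No differentiability result is required.
\end{itemize}

\paragraph{The scale of the losses.}
For $L<1$ the losses are also $1$-Lipschitz, so without normalization the bound
holds with $1$ in place of $L$. The statement in \cite{chen} leaves the scale
implicit. Some normalization is necessary for a bound that is uniform as
$L\to0$, because the grid $S$ does not depend on $L$; see
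Appendix~\ref{app:other}.

\section{Minimizing Adaptive Regret}

The projection in Algorithm~\ref{alg:omd} keeps $\log x_t$ bounded. Adding the
identity to an unnormalized weight matrix can do the same job.
Algorithm~\ref{alg:direct} does this for each step size and plays a normalized
sum of the weights.

\begin{algorithm}[htbp]
\caption{Matrix weights without projection or meta-algorithm}\label{alg:direct}
\begin{algorithmic}[1]
\STATE Set $W_1(\eta)=I$ for each $\eta\in S$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=\sum_\eta\eta W_t(\eta)\big/\sum_\eta\eta\Tr W_t(\eta)$ and set
$r_t=\bigl((\nabla_t\bullet x_t)I-\nabla_t\bigr)/L$.
\STATE Set $W_{t+1}(\eta)=I+\exp\bigl(\log W_t(\eta)+\eta r_t-\eta^2I\bigr)$ for
each $\eta\in S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Weighting by $\eta$ makes the first-order changes in the total weight cancel.
This device is taken from ML-Prod~\cite{mlprod} and Squint~\cite{squint}, and
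the added identity is a form of fixed share~\cite{hw98}. For a fixed comparator,
Gong et al.~\cite{gong} analyze matrix potentials that mix learning rates, using
the Golden--Thompson inequality.

\begin{theorem}\label{thm:adaptive}
Let each $\ell_t$ be convex and $L$-Lipschitz, with $L>0$. For every interval
$J=\{a,\dots,b\}\subseteq\{1,\dots,T\}$ and all
$\varphi_a,\dots,\varphi_b\in C_n$, Algorithm~\ref{alg:direct} satisfies
\[
\sum_{t\in J}\bigl(f_t(x_t)-f_t(\varphi_t)\bigr)
\le3L\sqrt{|J|\,(1+\cP_J/2)\log(2^nT^2)},
\qquad \cP_J=\sum_{t=a}^{b-1}\|\varphi_{t+1}-\varphi_t\|_1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:adaptive}. Taking $J=\{1,\dots,T\}$ gives the
rate of Theorem~\ref{thm:dynamic}.

\paragraph{Strongly adaptive and $k$-shift regret.}
A constant comparator has path length $0$, and one that changes at most $k$ times
has path length at most $2k$. This gives the following bounds, which imply the
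rates in \cite[Lemma 1 and Theorem 2]{chen}.

\begin{corollary}
Algorithm~\ref{alg:direct} has regret $O(L\sqrt{\tau(n+\log T)})$ against any
fixed state on any interval of length $\tau$. It has regret
$O(L\sqrt{kT(n+\log T)})$ against any sequence that changes at most $k\ge1$ times.
\end{corollary}

\section{Conclusions}

The dynamic regret bound for quantum states follows from a scalar inequality and
summation by parts. Two questions about Algorithm~\ref{alg:direct} are not
addressed here.
\begin{itemize}
\item Can an equally simple update remove $\log T$ from the dynamic regret bound?
\item Can its analysis cover comparators that follow a quantum channel, as in
\cite[Corollaries 2 and 3]{chen}, without data processing?
\end{itemize}

\appendix

\section{Proof of the Dynamic Regret Bound}\label{app:dynamic}

We begin with two lemmas. For states, the first amounts to Pinsker's inequality
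with constant $1/4$ instead of $1/2$, and we do not claim it as a new inequality.
Giving up the factor of two allows a termwise proof, by the expansion used in the
standard proof of Klein's inequality. The proof merges two known comparisons with
$\Tr(\sqrt x-\sqrt z)^2$, one for the relative entropy (see \cite{carlenlieb})
and one for the trace norm (see \cite{powers}).

\begin{lemma}\label{lem:key}
For positive definite $x,z$ and Hermitian $A$,
\[
A\bullet(x-z)\le B(z\|x)+\tfrac12\|A\|^2\Tr(x+z).
\]
In particular, taking $A=0$ gives $B(z\|x)\ge0$.
\end{lemma}

\begin{proof}
For $a,b>0$ and $c,g\in\mathbb C$,
\begin{align*}
(a-b)\operatorname{Re}(cg)
&\le(\sqrt a-\sqrt b)^2|c|^2+\tfrac14(\sqrt a+\sqrt b)^2|g|^2\\
&\le\bigl(b\log b-b\log a-b+a\bigr)|c|^2+\tfrac12(a+b)|g|^2 .
\end{align*}
The first line is $pq\le p^2+q^2/4$. The second uses
$\log\sqrt{a/b}\le\sqrt{a/b}-1$ and $2\sqrt{ab}\le a+b$.

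Write $x=\sum_ia_i|e_i\rangle\langle e_i|$ and
$z=\sum_jb_j|h_j\rangle\langle h_j|$ in orthonormal eigenbases. Take $a=a_i$,
$b=b_j$, $c=\langle e_i|h_j\rangle$ and $g=\langle h_j|A|e_i\rangle$, and sum over
$i,j$. Since
$\sum_i|e_i\rangle\langle e_i|=\sum_j|h_j\rangle\langle h_j|=I$, the left side
sums to $\Tr(Ax)-\Tr(Az)$. The two terms on the right sum to $B(z\|x)$ and
$\frac12\Tr(A^2(x+z))$. Finally, $A^2\preceq\|A\|^2I$.
\end{proof}

\begin{lemma}[Summation by parts]\label{lem:parts}
Let $H_a,\dots,H_{b+1}$ be Hermitian matrices whose eigenvalues all lie in one
interval of length $\Lambda$, and let $u_a,\dots,u_b\in C_n$. Then
\[
\sum_{t=a}^b(H_{t+1}-H_t)\bullet u_t
\le\Lambda\Bigl(1+\frac12\sum_{t=a}^{b-1}\|u_{t+1}-u_t\|_1\Bigr).
\]
\end{lemma}

\begin{proof}
After subtracting a common multiple of $I$, we may assume $\|H_t\|\le\Lambda/2$.
The left side equals
$H_{b+1}\bullet u_b-H_a\bullet u_a+\sum_{t=a}^{b-1}H_{t+1}\bullet(u_t-u_{t+1})$.
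Bound each term using $|H\bullet X|\le\|H\|\,\|X\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamic}]
The normalized losses are convex, $1$-Lipschitz and $[0,1]$-valued, and
normalizing divides the regret by $L$. So it suffices to treat $L\ge1$. Put
$Q=(1+\cP/2)\log(dT)>1$.

\medskip\noindent\emph{One round of an expert.}
Consider Algorithm~\ref{alg:omd}, and write $x=x_t$, $y=y_{t+1}$, $z=x_{t+1}$.
Let $u\in\cK$ and $v=z+s(u-z)\in\cK$, with $0<s\le1$. By the minimality of $z$ and
by $B\ge0$,
\[
0\le B(v\|y)-B(z\|y)+B(z\|v)=s\,(\log v-\log y)\bullet(u-z).
\]
Divide by $s$, let $s\to0$, and substitute $\log y=\log x-\eta\nabla_t$. As
$\Tr x=\Tr z=1$, the result is
\[
\eta\nabla_t\bullet(z-u)\le(\log z-\log x)\bullet u-B(z\|x).
\]
Lemma~\ref{lem:key} gives $\eta\nabla_t\bullet(x-z)\le B(z\|x)+\eta^2L^2$. Adding
the two inequalities and using \eqref{eq:convex}, we get
\begin{equation}\label{eq:round}
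\eta\bigl(f_t(x_t)-f_t(u)\bigr)\le(\log x_{t+1}-\log x_t)\bullet u+\eta^2L^2 .
\end{equation}

\medskip\noindent\emph{Summing over rounds.}
Take $u_t=(1-\frac1T)\varphi_t+\frac1{dT}I\in\cK$. This sequence has path length
at most $\cP$, and $f_t(u_t)\le f_t(\varphi_t)+L/T$. The logarithm of any matrix
in $\cK$ has its eigenvalues in $[-\log(dT),0]$. So \eqref{eq:round} and
Lemma~\ref{lem:parts} show that expert $\eta$ satisfies
\begin{equation}\label{eq:expert}
\sum_{t=1}^T\bigl(f_t(x_t(\eta))-f_t(\varphi_t)\bigr)\le\frac Q\eta+\eta L^2T+L .
\end{equation}

\medskip\noindent\emph{Combining the experts.}
This step is the usual multiplicative weights estimate. Let $x_t$ now be the state
played by Algorithm~\ref{alg:meta}, and let $Z_t=\sum_\eta w_t(\eta)$, so $Z_1=1$.
We have $e^{-s}\le1-s+s^2/2$ for $s\ge0$, and $f_t$ is convex with values in
$[0,1]$. Hence
\[
Z_{t+1}/Z_t\le1-\alpha f_t(x_t)+\alpha^2/2\le e^{-\alpha f_t(x_t)+\alpha^2/2}.
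\]
Multiply over $t$, use $Z_{T+1}\ge w_{T+1}(\eta)$ and take logarithms. For every
$\eta\in S$ this gives
\begin{equation}\label{eq:meta}
\sum_{t=1}^T\bigl(f_t(x_t)-f_t(x_t(\eta))\bigr)
\le\frac{\log m}\alpha+\frac{\alpha T}2=\sqrt{2T\log m}.
\end{equation}

\medskip\noindent\emph{Choosing the step size.}
Let $M=L\sqrt{TQ}$. The regret is at most $T$, so we may assume $M<T/2$. Then
$\eta^*=Q/M=M/(L^2T)$ lies in $[1/T,1/2]$. For the $\eta$ given by
\eqref{eq:grid}, we have $Q/\eta\le2M$ and $\eta L^2T\le M$. Also $L\le M/2$ and
$\sqrt{2T\log m}\le\sqrt2M$. Adding \eqref{eq:expert} and \eqref{eq:meta} bounds
the regret by $5M$.
\end{proof}

\section{Proof of the Adaptive Regret Bound}\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
By definition $r_t\bullet x_t=0$. Also $\|r_t\|\le1$, because the eigenvalues of
$\Tr(E_tx_t)I-E_t$ lie in $[-1,1]$. By \eqref{eq:convex}, the regret on $J$ is at
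most $L\sum_{t\in J}r_t\bullet\varphi_t$.

\medskip\noindent\emph{The weights stay bounded.}
Write $W=W_t(\eta)$ and $Y=W_{t+1}(\eta)-I$, so that
$\log Y=\log W+\eta r_t-\eta^2I$. Then
$B(Y\|W)=\eta r_t\bullet Y-(1+\eta^2)\Tr Y+\Tr W$, and Lemma~\ref{lem:key} with
$(x,z,A)=(W,Y,-\eta r_t)$ yields
\[
(1+\eta^2/2)(\Tr Y-\Tr W)\le r_t\bullet\eta W .
\]
The right sides sum to zero over $\eta\in S$, since $\sum_\eta\eta W_t(\eta)$ is a
multiple of $x_t$. Thus $\Phi_t=\sum_\eta(1+\eta^2/2)\Tr W_t(\eta)$ satisfies
$\Phi_{t+1}\le\Phi_t+\Phi_1$. For $t\le T+1$ it follows that
$\Phi_t\le\frac{33}{32}md(T+1)\le2mdT\le dT^2$. Therefore
$I\preceq W_t(\eta)\preceq dT^2I$.

\medskip\noindent\emph{The weights record the regret.}
Diagonalizing $Y$ shows that $\log Y\preceq\log(I+Y)$, that is,
\[
\eta r_t\preceq\log W_{t+1}(\eta)-\log W_t(\eta)+\eta^2I .
\]
Put $Q=(1+\cP_J/2)\log(dT^2)$. Pairing with $\varphi_t$ and applying
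Lemma~\ref{lem:parts} gives
\[
\sum_{t\in J}r_t\bullet\varphi_t\le\frac Q\eta+\eta|J|
\qquad\text{for every }\eta\in S.
\]
Let $\eta^*=\sqrt{Q/|J|}\ge1/T$. If $\eta^*\le1/2$, the $\eta$ given by
\eqref{eq:grid} makes the right side at most $3\sqrt{Q|J|}$. Otherwise the left
side is at most $|J|<2\sqrt{Q|J|}$.
\end{proof}

\section{Why Small Losses Must Be Normalized}\label{app:other}

This example is not used in the proofs above. Run Algorithm~\ref{alg:meta}
without normalization on $n=1$, $E_t=\diag(1,0)$ and $\ell_t(s)=s/T$, so that
$L=1/T$. Each projection only rescales $y_{t+1}$ to trace one, since the rescaled
matrix already lies in $\cK$. Hence
\[
\Tr(E_tx_t(\eta))=\frac1{1+e^{\eta(t-1)/T}}>0.4
\]
for every expert, and the learner's total loss exceeds $0.4$ for any $\alpha$. The
comparator equal to $\diag(0,1)$ for $t<T$ and to $\diag(1,0)$ at $t=T$ has
$\cP=2$ and total loss $1/T$. The regret is thus at least $0.4-1/T$, whereas
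$L\sqrt{T(n+\log T)\cP}\to0$ as $T\to\infty$.

\end{document}
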